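# When Does the UIC Loss Enforce the Uniform Identifiability Condition?

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural Instruction Tuning learns a binary matrix that assigns $n$ latent factors to $m$ tasks. Its Uniform Identifiability Condition (UIC) requires distinct columns, and training encourages this through a power-function loss with exponent $\alpha$. Nevertheless, it is not known whether minimizing the loss produces distinct columns. We show that the answer changes at $\alpha\approx m\ln m$, in opposite directions for global and local minima. If $\alpha\ge m\ln m$, every global minimum satisfies the UIC whenever the UIC is feasible. If $\alpha\le m\ln(m/2)$ and $m$ is large, this fails. For $\alpha\approx\beta m\ln m$ with $\beta<1$, a local minimum that violates the UIC needs at least $\exp(m^{1-\beta})$ factors. For $\beta>1$, the smallest one has only $m^{1/(\beta-1)+O(1)}$ factors. No exponent removes all such local minima, but $\alpha=m$ removes them for up to $1.22^m$ factors.

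## 1 Introduction

Chen et al. [1] describe a mixture of NLP tasks by one causal model in which each task uses a subset of the latent factors. The subsets are recorded in a mask $A\in\{0,1\}^{m\times n}$. Their identifiability criterion, the UIC, says that no two columns of $A$ are equal. To train with it, they replace the indicator that two columns agree everywhere by the fraction of agreeing entries raised to a power $\alpha$. They justify this by letting $\alpha\to\infty$, and suggest $\alpha=50$.

The replacement changes the problem. The indicator charges only equal columns, whereas the power function also charges similar ones. It may be cheaper to duplicate a column than to place it near many others. We therefore ask: **for which exponents do the minima of the UIC loss satisfy the UIC?**

For global minima, direct arguments leave a wide gap. Two copies of the even-weight code minimize the loss when $\alpha<m$, while bounding the loss pair by pair excludes duplicates only for $\alpha$ of order $m^2$. We locate the threshold between $m\ln(m/2)$ and $m\ln m$.

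For local minima, a larger exponent can do harm. Beyond the same threshold, polynomially many columns can hold a duplicate in place, and raising $\alpha$ further does not release it.

Our contributions are the following. (i) We determine the exponent at which the loss becomes exact, up to an additive $m\ln 2$. (ii) We show that the size of the smallest bad local minimum falls from stretched-exponential or larger to polynomial at that exponent, and we find the degree up to an additive constant. (iii) We give a rule for choosing $\alpha$, and we certify the setting used in [1].

## 2 Related Work

**Identifiability from Multiple Tasks.** Latent factors can be identified from auxiliary variables [2], sparse task predictors [3], or partially overlapping views [4]. These works, like [1], study which structures give identifiability. We study whether a regularizer produces the required structure, and we know of no earlier analysis of this loss. Our proofs treat the UIC as a property of a matrix and do not use the identifiability theorems of [1].

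**Energy-minimizing Codes.** The UIC loss is the energy of the columns under a completely monotonic potential. Ashikhmin and Barg [5] and Cohn and Zhao [6] find codes that minimize all such energies. Their codes are sets, so distinctness is part of the definition. Here it has to follow from minimality. The convexity statement in our Lemma 2 is a special case of [6, Lemma 10].

**Repeated Runs in Orthogonal Arrays.** An orthogonal array [7] of strength $\alpha$ minimizes the loss. Arrays are known to have no repeated runs when they attain the Friedman–Bierbrauer bound [8, 9], or when they have even strength and are smaller than twice Rao's bound [12]. Fon-Der-Flaass [10] bounds the strength of a nonconstant unbalanced Boolean function by $2m/3-1$, and Khalyavin [11] extends this to multisets of size below $2^{m-1}$. These results concern exactly vanishing Fourier coefficients, and do not decide our question for $\alpha\ge m$, where every coefficient is penalized. We borrow two ingredients from this literature. Lemma 3 adapts the averaging argument of [8, 9]. Our counterexample is the classical 24-run array of strength three on five coordinates, lifted by the standard substitution of parities for coordinates.

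## 3 Problem Formulation and Theory

### 3.1 The UIC Loss

Let $m\ge2$ and $\alpha\ge1$ be integers, and let $d(\cdot,\cdot)$ denote Hamming distance. For a mask with columns $a_1,\dots,a_n\in\{0,1\}^m$, the UIC loss of [1] equals

$$\mathcal L(A)=\sum_{i\ne j}K\big(d(a_i,a_j)\big),\qquad K(d)=\Big(1-\frac dm\Big)^{\alpha}.$$

The UIC holds when the columns are distinct, which is possible exactly when $n\le2^m$. We write

$$\rho=K(1),\qquad c=m\rho,\qquad \alpha_\beta=\lceil\beta m\ln m\rceil .$$

Thus $c$ is the total weight of the $m$ neighbors of a column, in units where a duplicate has weight $1$. For fixed $\beta>0$ and $\alpha=\alpha_\beta$, we have $c\sim m^{1-\beta}$.

**Definition 1 (Exactness).** The loss is *exact* at $(m,\alpha)$ if, for every $n\le2^m$, every global minimum over $\{0,1\}^{m\times n}$ satisfies the UIC.

**Definition 2 (Traps).** A mask is a *local minimum* if no flip of a single entry lowers the loss. It is *strict* if every flip raises the loss. A *trap* is a local minimum that violates the UIC. Let $N(m,\alpha)$ be the least $n$ for which a trap exists.

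**Relation to Training.** In [1], the entries are parameterized by Bernoulli probabilities. With independent entries, the expected loss is affine in each probability. Its inward derivatives at a vertex of $[0,1]^{m\times n}$ are the changes caused by flips. Hence its strict local minima are exactly the strict local minima of Definition 2.

### 3.2 Global Minima

**Theorem 1.**

1. *If $c<1$, and in particular if $\alpha\ge m\ln m$, the loss is exact.*
2. *If $(m-11)\rho\ge1.92$, and in particular if $m$ is large and $\alpha\le m\ln(m/2)$, the loss is not exact. For $n=3\cdot2^{m-2}$, some global minimum violates the UIC. If also $\alpha\ge2m/3$, all of them do.*
3. *Fix $0<\beta<1$. For $\alpha=\alpha_\beta$ and $n=3\cdot2^{m-2}$, every global minimum has at least $(1/12-o(1))n$ pairs of equal columns.*

**Proof sketch.** (1) We move all surplus columns at once, to the unused vectors that are most heavily surrounded by other unused vectors. A one-step maximum principle shows that this lowers the loss when $c<1$. (2) At density $3/4$, a mask with distinct columns has nonconstant Fourier mass $3/16$, at average degree at most $2m/3$. A mask with duplicates can have mass $5/16$, all at degree about $4m/5$. A coupon-collector estimate shows when the higher degree outweighs the larger mass. Full proofs are in Appendix A.2.

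For $\alpha\ge m$, any such counterexample must be exponentially large. Indeed, a duplicated column has total interaction at least $1$ with the other columns. A uniformly random replacement has expected interaction at most $(n-1)((1+\rho)/2)^m$. So a global minimum with a duplicate has $n>(2/(1+\rho))^m$.

### 3.3 Local Minima

**Local minima can fail with far fewer factors, and they do so in the range where the loss is exact.**

**Theorem 2.**

1. *For all $m$ and $\alpha$,*
$$N(m,\alpha)\ge2+\Big(1-\frac{c-4}{2m}\Big)^{-(\alpha-1)}.$$
*In particular, $\ln N(m,\alpha_\beta)\ge(\beta/2-o(1))\,m^{1-\beta}\ln m$ for fixed $0<\beta<1$.*
2. *Fix $\beta>1$ and put $r=1/(\beta-1)$. For large $m$,*
$$\frac12\binom m{\lceil r\rceil}<N(m,\alpha_\beta)\le m^{\lfloor r\rfloor+5}.$$
*The upper bound comes from a single mask that is a strict trap for every $\alpha\ge\alpha_\beta$.*
3. *There is an $m_0$ such that, for all $m\ge m_0$ and all $\alpha$, a trap exists with $n=2^m$.*

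**Proof sketch.** (1) Summed over all flips of a column, nearby columns push it away. Only columns at distance about $c/2$ or more can hold it in place, and each of these has little weight. (2) For $\beta>1$, we fill a small Hamming ball, duplicate its vectors of weight one, and add a full shell separated from the ball by an empty layer. Conversely, in a much smaller trap, each column of maximum multiplicity must be held by many others of the same multiplicity. Iterating this forces too many columns. (3) Two explicit masks cover all exponents. Full proofs are in Appendix A.3.

## 4 Method: Choosing the Exponent

For large $m$, the theorems give the following picture.

| Exponent | Global minima with $n\le 2^m$ | Smallest trap |
|---|---|---|
| $\alpha=m$ | can violate the UIC | at least $1.22^m$ |
| $\alpha_\beta$, $\beta<1$ | can violate the UIC | at least $\exp(m^{1-\beta})$ |
| $\alpha_\beta$, $\beta>1$ | always satisfy the UIC | $m^{1/(\beta-1)+O(1)}$ |

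**A Default Exponent.** For $\alpha=m$ we have $\rho\to1/e$, and $(1-1/(2e))^{-1}>1.22$. By Theorem 2(1), for large $m$ and $n\le1.22^m$, descent by single flips reaches a mask satisfying the UIC from every starting point. For given $m$ and $n$, any $\alpha$ that makes the bound in Theorem 2(1) exceed $n$ has the same guarantee.

**The Published Setting.** The experiments of [1] use $m=5$ and $n\le16$. The suggested exponent is adequate there, but does not stay exact as tasks are added.

**Proposition 1.** *For $\alpha=50$, the loss is exact when $m\le17$ and is not exact when $m\ge26$. Moreover, $N(5,50)\ge17$.*

**Task Distinction Loss.** The full regularizer of [1] adds a multiple of $\mathcal L_{dis}$, which is the same loss applied to the rows of $A$. This repairs neither failure.

**Proposition 2.** *Fix $\eta\ge0$ and $0<\beta\ne1$. Let $\alpha=\alpha_\beta$, with $m$ large. If $\beta<1$, every global minimum of $\mathcal L+\eta\mathcal L_{dis}$ with $n=3\cdot2^{m-2}$ violates the UIC. If $\beta>1$, the trap of Theorem 2(2) is a strict local minimum of $\mathcal L+\eta\mathcal L_{dis}$.*

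## 5 Conclusions

The UIC loss becomes exact at exponent $m\ln m-O(m)$. Exceeding this exponent by any constant factor creates traps of polynomial size, and falling short of it by any constant factor excludes them. A closer approximation to the indicator can therefore be worse for optimization.

Our positive results concern the UIC loss alone, without the likelihood terms or $\mathcal L_{dis}$. We prove that traps exist, but not how often training finds them. The coefficient of $m$ in the threshold remains open, as does a matching upper bound on $N(m,\alpha_\beta)$ for $\beta<1$.

## References

[1] L. Chen, W. Huang, R. Zhang, W. Chen, J. Guo, X. Cheng. A unified causal view of instruction tuning. arXiv:2402.06220, 2024.

[2] I. Khemakhem, D. Kingma, R. Monti, A. Hyvärinen. Variational autoencoders and nonlinear ICA: a unifying framework. AISTATS, 2020.

[3] S. Lachapelle et al. Synergies between disentanglement and sparsity: generalization and identifiability in multi-task learning. arXiv:2211.14666.

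[4] D. Yao et al. Multi-view causal representation learning with partial observability. arXiv:2311.04056.

[5] A. Ashikhmin, A. Barg. Binomial moments of the distance distribution: bounds and applications. IEEE Trans. Inform. Theory 45, 1999.

[6] H. Cohn, Y. Zhao. Energy-minimizing error-correcting codes. arXiv:1212.1913.

[7] A. S. Hedayat, N. J. A. Sloane, J. Stufken. *Orthogonal Arrays: Theory and Applications*. Springer, 1999.

[8] J. Friedman. On the bit extraction problem. FOCS, 1992.

[9] J. Bierbrauer. Bounds on orthogonal arrays and resilient functions. J. Combin. Des. 3:179–183, 1995.

[10] D. G. Fon-Der-Flaass. A bound on correlation immunity. Sib. Elektron. Mat. Izv. 4:133–135, 2007.

[11] A. V. Khalyavin. Estimates of the capacity of orthogonal arrays of large strength. Moscow Univ. Math. Bull. 65:130–131, 2010.

[12] C. Carlet, R. Kiss, G. P. Nagy. Simplicity conditions for binary orthogonal arrays. arXiv:2204.00835.

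## Appendix A: Lemmas and Proofs

**Overview.** Appendix A.1 contains five lemmas. Appendices A.2 and A.3 prove the theorems, and Appendix A.4 proves the propositions.

**Notations.** Let $f(x)$ be the number of columns equal to $x\in\{0,1\}^m$. Call $x$ *vacant* if $f(x)=0$ and *occupied* otherwise. We write $|x|$ for Hamming weight and $\langle g,h\rangle=\sum_xg(x)h(x)$. The operator $P$ averages over the $m$ neighbors of a point, and $(Kg)(x)=\sum_zK(d(x,z))g(z)$. Then

$$\mathcal L=\langle f,Kf\rangle-n .$$

The loss is invariant under translations of the cube. Since $K(d+1)/K(d)=(1-\frac1{m-d})^\alpha$ for $d<m$,

$$K(d+1)\le\rho K(d),\qquad K(d)\le\rho^d. \tag{1}$$

Put $\Delta(d)=K(d)-K(d+1)$ for $0\le d<m$. Then $\Delta(0)=1-\rho$, $\Delta(1)\ge\rho-\rho^2$ and $0\le\Delta(d)\le\rho^d$. A flip that moves a column from $x$ to a neighbor $y$ changes the loss by

$$2\big[(Kf)(y)-(Kf)(x)+\Delta(0)\big]. \tag{2}$$

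### A.1 Lemmas

**Lemma 1.** *Suppose $c<1$. Let $v$ be the indicator of a subset of the cube, and let $u=(K-I)v$. Then, pointwise, $0\le u<2$ and $2u<2+P(vu)$.*

*Proof.* By (1), $0\le u\le(1+\rho)^m-1<e-1<2$. For $z\ne x$, exactly $d(x,z)$ neighbors of $x$ are closer to $z$. Splitting the contribution of $z$ equally among them and using (1),

$$u(x)=\sum_{y\sim x}\ \sum_{z:\,d(y,z)<d(x,z)}\frac{K(d(y,z)+1)}{d(y,z)+1}\,v(z)\le\rho\sum_{y\sim x}\Big(v(y)+\frac{u(y)}2\Big).$$

Since $u<2$, we have $v+u/2\le1+vu/2$. Hence $u\le c\,(1+P(vu)/2)$, and $c<1$ gives the claim. ∎

Let $\chi_S(x)=(-1)^{\sum_{j\in S}x_j}$ for $S\subseteq[m]$.

**Lemma 2.** *We have $K\chi_S=\lambda_{|S|}\chi_S$, where $\lambda_0,\dots,\lambda_m$ is nonnegative, nonincreasing and convex, and $\lambda_k>0$ exactly when $k\le\alpha$. Moreover, $\lambda_m\le(1-\rho)^m$, and*

$$\lambda_{k+1}\le\frac{1-\rho}{1+\rho}\,\lambda_k\le e^{-2\rho}\lambda_k\qquad\text{for }\frac{m-1}2\le k<m. \tag{3}$$

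*Proof.* Draw $\alpha$ independent uniform indices from $[m]$. Then $K(d(x,y))$ is the probability that $x$ and $y$ agree at all of them. Let $I_j$ indicate that $j$ is never drawn, so $\mathbb EI_j=\rho$, and let $Z=\sum_jI_j$. Summing $\chi_S(y)$ over the points $y$ that agree with $x$ at the drawn indices shows that $\chi_S$ is an eigenfunction, with

$$\lambda_k=\mathbb E\Big[\prod_{j\le k}(1-I_j)\prod_{j>k}(1+I_j)\Big]=\mathbb E\Big[2^Z\binom{m-k}Z\Big/\binom mZ\Big].$$

The first expression is positive exactly when $k\le\alpha$. The second is a mixture of nonnegative, nonincreasing, convex sequences in $k$.

We use the following observation. Let $\mathcal E$ be the event that each of some given subsets of $[m]\setminus\{j\}$ receives a draw. Then

$$\mathbb E[1_{\mathcal E}I_j]\ge\rho\,\mathbb P(\mathcal E). \tag{4}$$

Indeed, replace every draw equal to $j$ by a fresh uniform draw from $[m]\setminus\{j\}$. This produces the conditional law given $I_j=1$, and it cannot destroy $\mathcal E$. Applying (4) for $j=1,\dots,m$, with $\mathcal E$ the event that $1,\dots,j-1$ are all drawn, gives $\lambda_m\le(1-\rho)^m$.

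For (3), pair each index $j'>k+1$ with its own index $j\le k$. This is possible because $m-k-1\le k$. Regard the pairs and the remaining single indices as groups, and condition on the group of every draw. The pairs are conditionally independent. By symmetry, the factor

$$(1-I_j)(1+I_{j'})=1-I_jI_{j'}+(I_{j'}-I_j)$$

has conditional mean $1-I_jI_{j'}$, which indicates that the pair receives a draw. Let $\mathcal E$ be the event that every group other than $\{k+1\}$ receives a draw. Then

$$\lambda_k=\mathbb E[1_{\mathcal E}(1+I_{k+1})],\qquad\lambda_{k+1}=\mathbb E[1_{\mathcal E}(1-I_{k+1})].$$

By (4), $\lambda_k\ge(1+\rho)\mathbb P(\mathcal E)$ and $\lambda_{k+1}\le(1-\rho)\mathbb P(\mathcal E)$. ∎

Put $\hat f(S)=2^{-m}\langle f,\chi_S\rangle$. For fixed $n$, the loss is a constant plus $2^m\mathcal D(f)$, where

$$\mathcal D(f)=\sum_{S\ne\emptyset}\lambda_{|S|}\hat f(S)^2\ge0 .$$

**Lemma 3.** *Let $n=3\cdot2^{m-2}$. Suppose the mask has $t$ unordered pairs of equal columns, and put $V=3+24t/n$. Then $\mathcal D(f)\ge\frac V{16}\lambda_{\lceil m(1-1/V)\rceil}$.*

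*Proof.* Under the uniform distribution, $f$ has mean $3/4$ and second moment $(n+2t)/2^m$. Therefore $\sum_{S\ne\emptyset}\hat f(S)^2=V/16$. Let $(x,y)$ be a uniform directed edge of the cube. Since $f$ is integer valued,

$$\frac14\le\mathbb E\Big(f(x)+f(y)-\frac32\Big)^2=4\sum_{S\ne\emptyset}\Big(1-\frac{|S|}m\Big)\hat f(S)^2 .$$

So the mean of $|S|$, with weights proportional to $\hat f(S)^2$ on nonempty sets, is at most $m(1-1/V)$. Apply Jensen's inequality to the piecewise linear extension of $(\lambda_k)$, and then use monotonicity. ∎

Define, omitting terms with coefficient zero,

$$F(d)=dK(d-1)+(m-d)K(d+1)-mK(d)=d\,\Delta(d-1)-(m-d)\Delta(d).$$

**Lemma 4.** *For every $x$ we have $\sum_zF(d(x,z))=0$. At a local minimum, every column $a_i$ satisfies $\sum_{j\ne i}F(d(a_i,a_j))\ge0$.*

*Proof.* The operator with kernel $F$ is $m(P-I)K$, which annihilates constants. Now consider the $m$ possible flips of $a_i$. A column at distance $d$ moves to distance $d-1$ for $d$ of them, and to distance $d+1$ for the rest. The $m$ changes in the loss therefore sum to $2\sum_{j\ne i}F(d(a_i,a_j))$. ∎

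**Lemma 5.** *Suppose $f(x)=p_{|x|}$, and put $q_j=p_{j+1}-p_j$. For $0\le j,k<m$, define*

$$T_{kj}=\sum_{s}\binom ks\binom{m-1-k}{j-k+s}\Delta(j-k+2s),\qquad G_k=\sum_jq_jT_{kj}.$$

*Every flip between weights $k$ and $k+1$, in either direction, changes the loss by at least $2(\Delta(0)-|G_k|)$.*

*Proof.* Write the two endpoints as $(x,0)$ and $(x,1)$, where $x\in\{0,1\}^{m-1}$ has weight $k$. Grouping $(z,0)$ with $(z,1)$ gives

$$(Kf)(x,1)-(Kf)(x,0)=\sum_{z\in\{0,1\}^{m-1}}q_{|z|}\,\Delta(d(x,z)).$$

A vector $z$ of weight $j$ arises from $x$ by removing $s$ ones and adding $j-k+s$ others. So the sum equals $G_k$, and (2) finishes the proof. ∎

### A.2 Proof of Theorem 1

**Step 1. Exactness.** If $\alpha\ge m\ln m$, then $c<me^{-\alpha/m}\le1$. Assume $c<1$, and take a mask with $n\le2^m$ that has a duplicate.

Write $f=1-v+b$, where $v$ indicates the vacant points and $b=\max(f-1,0)$. Put $B=\sum_xb(x)\ge1$, $W=K-I$ and $u=Wv$. There are $2^m-n+B\ge B$ vacant points. Let $\phi$ indicate $B$ of them with the largest values of $u$. Then $f'=1-v+\phi$ describes a mask with $n$ distinct columns.

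The function $K1$ is constant. So for fixed $n$, the loss differs by a constant from $\langle1-f,K(1-f)\rangle$. Expanding this expression for $f$ and for $f'$ gives

$$\mathcal L(f)-\mathcal L(f')=\sum_x(b^2+b-2ub)(x)+\langle b,Wb\rangle+2\langle u,\phi\rangle-\langle\phi,W\phi\rangle .$$

The entries of $W$ are nonnegative and $\phi\le v$. Hence $\langle b,Wb\rangle\ge0$ and $\langle\phi,W\phi\rangle\le\langle u,\phi\rangle$.

Every integer $b$ satisfies $b^2+b\ge2+4(b-1)$. So at points where $b\ge1$, Lemma 1 gives

$$b^2+b-2ub\ge2-2u+(4-2u)(b-1)>-P(vu).$$

Let $\sigma$ indicate these points. Since $P$ is symmetric,

$$\mathcal L(f)-\mathcal L(f')>\langle u,\phi\rangle-\langle u,\,v\cdot P\sigma\rangle .$$

The function $v\cdot P\sigma$ lies between $0$ and $v$ and has sum at most $B$. Among all such functions, $\phi$ maximizes the inner product with $u\ge0$. Therefore $\mathcal L(f')<\mathcal L(f)$, which proves part 1.

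**Step 2. A mask with duplicates.** Let $m\ge12$. Partition $[m]$ into five nonempty blocks of size at most $\lceil m/5\rceil$, and let $s_1,\dots,s_5$ be their characters. Define

$$f^*=\frac{3+s_1s_2s_3s_4s_5\,(s_1+s_2+s_3+s_4+s_5)}4 .$$

When $0,1,2,3,4,5$ of the signs are negative, $f^*$ equals $2,0,1,1,0,2$, respectively. Its mean is $3/4$. So it describes a mask with $n=3\cdot2^{m-2}$ columns that violates the UIC.

Its five nonconstant Fourier coefficients equal $1/4$ and sit at the complements of the blocks. With $k^*=\lfloor4m/5\rfloor$, we get

$$\mathcal D(f^*)\le\tfrac5{16}\lambda_{k^*}. \tag{5}$$

**Step 3. Comparison.** Put $k_0=\lceil2m/3\rceil$. By Lemma 3 with $t=0$, every mask of this size with distinct columns has

$$\mathcal D(f)\ge\tfrac3{16}\lambda_{k_0}. \tag{6}$$

Assume $(m-11)\rho\ge1.92$. Since $k^*-k_0\ge2(m-11)/15$, inequality (3) gives $\lambda_{k^*}\le e^{-0.512}\lambda_{k_0}$. Note that $\ln(5/3)<0.511$.

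If $\alpha\ge2m/3$, then $\lambda_{k_0}>0$. By (5) and (6), $f^*$ has strictly smaller loss than every mask satisfying the UIC. If $\alpha<2m/3$, then $\mathcal D(f^*)=0$, so $f^*$ is itself a global minimum.

Finally, $\alpha\le m\ln(m/2)$ implies $\rho\ge e^{-\alpha/(m-1)}\ge(2/m)^{m/(m-1)}$. Thus $(m-11)\rho\ge2-o(1)$, which completes part 2.

**Step 4. Counting duplicates.** Fix $\beta<1$ and $V_1\in(3,5)$, and put $k_1=\lceil m(1-1/V_1)\rceil$. A mask with $V\le V_1$ has $\mathcal D(f)\ge\frac3{16}\lambda_{k_1}$. For large $m$ we have $\alpha_\beta\ge m$, so $\lambda_{k_1}>0$.

Since $k^*-k_1=\Omega(m)$ and $c\to\infty$, inequality (3) gives $\lambda_{k^*}=o(\lambda_{k_1})$. By (5), the mask is not a global minimum. Hence global minima have $V\ge5-o(1)$, that is, $t\ge(1/12-o(1))n$. ∎

### A.3 Proof of Theorem 2

**Step 1. The general lower bound.** We have $\Delta(d)=\frac\alpha m\int_0^1(1-\frac{d+s}m)^{\alpha-1}ds$. Comparing integrands gives

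$$\Delta(d)\ge\Big(1-\frac1{m-d}\Big)^{\alpha}\Delta(d-1)\quad(d\ge1),\qquad\Delta(d)\le\Big(1-\frac dm\Big)^{\alpha-1}\Delta(0). \tag{7}$$

Suppose $1\le d\le c/2-1$, so that $(d+1)/m\le\rho/2$. Using $\rho\le e^{-\alpha/m}$,

$$\Big(1-\frac1{m-d}\Big)^\alpha\ge e^{-\alpha/(m-d-1)}\ge\rho^{2/(2-\rho)}\ge\frac\rho{2-\rho}\ge\frac d{m-d}.$$

The third inequality is equivalent to $\rho\ln\rho+(2-\rho)\ln(2-\rho)\ge0$, which holds by convexity of $x\ln x$. By (7), $F(d)\le0$ for these $d$. Also $F(0)=-m\Delta(0)<0$.

Every other $d$ has $d-1>(c-4)/2$ and $F(d)\le m\Delta(d-1)$. By (7), for all $d$,

$$F(d)\le m\Delta(0)\Big(1-\frac{c-4}{2m}\Big)^{\alpha-1}.$$

Apply Lemma 4 to a duplicated column of a trap. Its duplicate contributes $-m\Delta(0)$, which the remaining $n-2$ columns must offset. This gives the stated bound. In particular $\ln N\ge(\alpha-1)(c-4)/(2m)$, and substituting $c\sim m^{1-\beta}$ completes part 1.

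**Step 2. A trap of polynomial size.** Fix $\beta>1$ and put $l=\lfloor r\rfloor+3$. In Lemma 5, take

$$p_1=2,\qquad p_0=p_2=p_3=\dots=p_l=p_{l+2}=1,$$

and let all other $p_k$ vanish. This mask has duplicates, and it has at most $m^{l+2}$ columns for large $m$. The nonzero differences are

$$q_0=q_{l+1}=1,\qquad q_1=q_l=q_{l+2}=-1 .$$

All estimates below are uniform in $\alpha\ge\alpha_\beta$. We have $c\le m^{1-\beta}\to0$. Since $(l-2)(\beta-1)>1$, we also have $c^{l-1}/\rho=mc^{l-2}\to0$.

The term indexed by $s$ in $T_{kj}$ is at most $\binom ksc^{j-k+s}\rho^s$, and $\Delta(1)\sim\rho$. So for $j,k\le l+2$,

$$T_{kk}=\Delta(0)+O(c\rho),\qquad T_{k,k+1}\sim c,\qquad T_{k,k-1}\sim k\rho .$$

In general, $T_{kj}=O(c^{j-k})$ for $j>k$, and $T_{kj}=O(\rho^{k-j})$ for $j<k$. Substitution gives the following values, where the row $k=1$ uses $c^{l-1}=o(\rho)$.

| $k$ | $G_k$ |
|---|---|
| $0$ | $\Delta(0)-(1+o(1))c$ |
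| $1$ | $-\Delta(0)+(1+o(1))\rho$ |
| $2,\dots,l-1$ | $o(1)$ |
| $l$ | $-\Delta(0)+(1+o(1))c$ |
| $l+1$ | $\Delta(0)-(1+o(1))c$ |
| $l+2$ | $-\Delta(0)+(l+2+o(1))\rho$ |

No column has weight above $l+2$, so the table covers every flip. By Lemma 5, for large $m$ every flip raises the loss by at least $\rho$.

**Step 3. No much smaller trap.** Let $\alpha=\alpha_\beta$ with $\beta>1$. Put $h=\lceil r\rceil$ and $\gamma=1-(h-1)(\beta-1)>0$. Suppose that a trap has $n\le\frac12\binom mh$.

For $d\ge1$, inequality (1) gives

$$0\le(d-c)K(d-1)\le F(d)\le dK(d-1).$$

By Lemma 4, the numbers $\omega_d=\binom mdF(d)/(m\Delta(0))$, for $1\le d\le m$, form a probability distribution. Since $\alpha=O(m\ln m)$, we have $K(h-1)\sim\rho^{h-1}$. Therefore

$$\omega_h\sim\frac{c^{h-1}}{(h-1)!}=\Theta(m^{\gamma-1}),\qquad\sum_{d>h}\omega_d=O(c^h)=o(\omega_h). \tag{8}$$

From a point $x$, take a random step to a point $Y$ by drawing $d$ from $\omega$ and flipping a uniform set of $d$ coordinates. For occupied $x$, Lemma 4 says that $\mathbb Ef(Y)\ge f(x)-1$.

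Let $M=\max f\ge2$ and $H=\{x:f(x)=M\}$. With $v$ indicating the vacant points, we have $f\le M-1+1_H-v$. At least half of the points at distance $h$ from any $x$ are vacant. So for $x\in H$,

$$\mathbb P(Y\in H)\ge\mathbb P(Y\text{ is vacant})\ge\omega_h/2. \tag{9}$$

Translate the cube so that $0\in H$. Let $\pi_k$ be the fraction of vectors of weight $k$ that lie in $H$, so $\pi_0=1$. Start the step from a uniform vector of weight $k$, where $k$ is bounded independently of $m$.

Call the step *good* if $d\le h$ and only zeros are flipped. By (8), from any such starting point it fails to be good with probability at most $O(c^h)+kh/m=o(\omega_h)$. By (9), for large $m$, the step is good and ends in $H$ with probability at least $\pi_k\omega_h/4$. Given that it is good and has length $d$, its endpoint is uniform of weight $k+d$. Hence

$$\max_{1\le d\le h}\pi_{k+d}\ge\pi_k\,\omega_h/4 .$$

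Fix an integer $j>h/\gamma$ and apply this $j$ times. We obtain $k\in[j,jh]$ with $\pi_k\ge(\omega_h/4)^j$. Then $n\ge\binom mk\pi_k=\Omega(m^{\gamma j})$, which contradicts $n\le m^h$ for large $m$. This completes part 2.

**Step 4. A trap for every exponent.** First suppose $(m-1)\rho\ge\ln2$, and take $f=1+\chi_{[m]}$. This mask has $2^m$ columns, each of them duplicated. By (2), every flip changes the loss by $2(1-\rho-2\lambda_m)$. Lemma 2 gives

$$2\lambda_m\le2(1-\rho)e^{-(m-1)\rho}\le1-\rho ,$$

so the mask is a trap.

Now suppose $(m-1)\rho<\ln2$. In Lemma 5, take $p_1=2$, $p_{m-1}=0$, and $p_k=1$ otherwise. Again $n=2^m$. Here

$$G_k=T_{k0}-T_{k1}-T_{k,m-2}+T_{k,m-1},$$

and complementation shows that $G_{m-1-k}=G_k$. For $k\le1$, the last two terms have total size at most $m\rho^{m-3}=o(\rho)$. Thus

$$G_0=\Delta(0)-(m-1)\Delta(1)+o(\rho),\qquad G_1=-\Delta(0)+\Delta(1)-(m-2)\Delta(2)+o(\rho).$$

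We have $(m-1)(\rho-\rho^2)\le(m-1)\Delta(1)<\ln2$ and

$$(1-\ln2)\rho\le\Delta(1)-(m-2)\Delta(2)\le\rho .$$

So $|G_0|$ and $|G_1|$ are below $\Delta(0)$ for large $m$.

For $2\le k\le m-3$, we have $T_{k0}+T_{k1}\le\rho^2+k\rho^{k-1}+m\rho^3=o(1)$. The other two terms are $o(1)$ by symmetry, so $G_k=o(1)$. These estimates are uniform in $k$ and $\alpha$, and Lemma 5 proves part 3. ∎

### A.4 Proofs of the Propositions

*Proof of Proposition 1.* We have $17(16/17)^{50}<0.83$ and $15(25/26)^{50}>2.1$. Since $\rho$ increases with $m$, the first assertion follows from Theorem 1.

Now let $m=5$, so $\rho<10^{-4}$, and suppose a trap has $n\le16$. Let $\nu(x)$ count the columns at distance one from $x$. Half of the change (2) equals

$$f(y)-f(x)+1+\rho\,(\nu(y)-\nu(x)-1)+\theta,\qquad|\theta|\le16\rho^2 .$$

So every neighbor $y$ of an occupied point $x$ has $f(y)\ge f(x)-1$. If equality holds, then also $\nu(y)\ge\nu(x)+1$.

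Translate so that $f(0)\ge2$. Every vector $y$ of weight one is then occupied. If $f(y)\ge2$, its four neighbors of weight two are occupied. If $f(y)=1$, then $f(0)=2$ and $\nu(y)\ge\nu(0)+1\ge6$, so those four neighbors again carry at least four columns.

Each vector of weight two has two neighbors of weight one. So there are at least $5\cdot4/2=10$ columns of weight two. Thus $n\ge2+5+10=17$, a contradiction. ∎

*Proof of Proposition 2.* Let $\beta<1$. Since $\hat f^*(S)=0$ for $|S|=2$, any two rows of that mask agree in exactly half of the columns. Its task distinction loss is therefore $m(m-1)2^{-\alpha}=e^{-\Omega(m\ln m)}$.

By (3), $\lambda_{k^*}=o(\lambda_{k_0})$. So by (5) and (6), every mask satisfying the UIC has UIC loss larger than that of $f^*$ by at least $2^m\lambda_{k_0}/16$. The eigenvalue $\lambda_m$ is the probability that all indices are drawn. As $\alpha\ge m$, we have $\lambda_{k_0}\ge\lambda_m\ge m!/m^m\ge e^{-m}$. The gap thus exceeds $\eta\mathcal L_{dis}(f^*)$ for large $m$. Since $\mathcal L_{dis}\ge0$, the first claim follows.

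Let $\beta>1$. In the trap of Appendix A.3, Step 2, all but a vanishing fraction of the columns have weight $l+2\ge5$. So for large $m$, any two rows differ in at least a fraction $9/m$ of the columns. By (1), $\mathcal L_{dis}\le m^2\rho^9=o(\rho)$. A flip therefore lowers $\eta\mathcal L_{dis}$ by at most $o(\rho)$, while it raises $\mathcal L$ by at least $\rho$. ∎
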